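# Learning a Signal from Noisy Crops at Unknown Positions: The Sample Complexity of Projected Multi-Reference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In projected multi-reference alignment, each sample is a noisy crop of an unknown $n$-dimensional signal, taken through a known mask of $k$ coordinates at an unknown random position. Romanov, Bendory and Ordentlich conjectured that when $k\gg\log n$ and each crop has signal-to-noise ratio $\alpha\log n$ with $\alpha>2$, accurate learning needs asymptotically no more samples than it would with known positions. In this paper, we show that the conjecture is false as stated, and true for slightly larger masks. For contiguous crops, it fails when $k\ll\log^2n$ and holds when $k\gg\log^2n$. It also holds for every mask with $k\gg\log^{10}n$ that is not concentrated on a coset of a proper subgroup. In both positive cases, we find the exact leading constant of the sample complexity at every accuracy level.

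## I. Introduction

Many unsupervised learning problems ask for one large object to be inferred from small, noisy views whose positions are not recorded. Examples include learning an image model from patches [2], cryo-electron microscopy, and shotgun sequencing. A basic model for such problems is projected multi-reference alignment [1], a Gaussian mixture whose means are all the crops of a single signal.

A learner who knew the signal could locate a crop as soon as its signal-to-noise ratio (SNR) exceeded $2\log n$. The question is whether a learner who does not know the signal then pays anything for the missing positions. When each sample shows the whole signal, it is enough to search a net for a candidate that fits most samples [1]. This argument breaks down for crops. A long sequence can be cut into pieces and reordered while changing only a vanishing fraction of its crops, and the result fits most samples although it is far from the truth. We give an analysis that is accurate in every small region simultaneously, and so excludes such rearrangements.

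### A. Related Work

The closest work is that of Romanov, Bendory and Ordentlich [1]. For fully observed samples with SNR $\alpha\log n$ and $\alpha>2$, they prove that the sample complexity approaches that of the known-position problem as the target error tends to zero. For crops, they prove a lower bound [1, Thm. 2.3] and conjecture that it is tight in the same sense. We are not aware of a previous upper bound of the conjectured order for any mask with $k=o(n)$.

Multi-reference alignment in fixed dimension is studied in [3], a high-dimensional continuous version in [4], and mixtures with independent random centers in [5]. The works [6]–[8] study other projections, mainly through low-order moments.

In shotgun sequencing, gaps in coverage are a classical obstruction [9], [10], and our counterexample rests on them. Existing guarantees for noisy reads [11] assume a fixed noise level per symbol. In our positive results the noise is so strong that even two crops taken at the same position cannot be recognized as overlapping.

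Our proofs use several known ideas: the symmetry between the truth and a posterior sample [12], first-moment bounds on posterior mass as in [14], the description of a partition by a random sample [15], Widman's hole-filling iteration [16], and dissociated sets [17].

### B. Contribution

We disprove the conjecture of [1] for contiguous crops of length $o(\log^2n)$. We prove it for intervals and boxes of size $\omega(\log^2n)$, and for arbitrary masks of size $\omega(\log^{10}n)$ under a coset condition that is automatic when $n$ is prime. The positive results are stronger than conjectured. We identify a critical sample size below which no correlation with the signal is achievable, and above which the error is asymptotically the same as with known positions.

### C. Notation

We write $\lambda=\log n$ and $[m]=\{1,\dots,m\}$. Limits are as $n\to\infty$, inequalities are asserted for large $n$, and $a\gg b$ means $a/b\to\infty$. The abbreviation w.h.p. means with probability $1-o(1)$. For a subset $\Gamma$ of a group, $j\Gamma$ is its $j$-fold sumset. We set $T_dx=x(\cdot+d)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The constants $C,c>0$ depend only on $\alpha$ and $\kappa$ unless stated otherwise, and $C_\eta$ may also depend on $\eta$.

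## II. Problem Setup

We work with the following model.

- Let $G$ be an abelian group of order $n$, and let $S\subseteq G$ be a known mask of size $k\gg\lambda$. The signal is $x\sim\mathcal N(0,I)$ in $\mathbb R^G$. We observe $m$ crops
$$y_i(u)=x(\ell_i+u)+\sigma z_i(u),\qquad u\in S,\ i\in[m].$$
The positions $\ell_i$ are uniform on $G$, the $z_i(u)$ are standard normal, and all of these variables are independent. The model of [1] has $G=\mathbb Z_n$.

- The noise level is $\sigma^2=k/(\alpha\lambda)$ for a fixed $\alpha>2$.

- The Bayes risk and the sample complexity are
$$\mathrm{MSE}(m)=\inf_{\hat x}\mathbb E\min_{d\in G}\frac{\|T_dx-\hat x(y)\|^2}{n},\qquad m^*(\epsilon)=\min\{m:\mathrm{MSE}(m)\le\epsilon\}.$$
It is shown in [1] that $m^*(\epsilon)\ge(1/\epsilon-1-o(1))\,n/(\alpha\lambda)$. The conjecture is that
$$\lim_{\epsilon\to0}\lim_{n\to\infty}\frac{m^*(\epsilon)}{n/(\epsilon\alpha\lambda)}=1.\tag{1}$$

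- Except in Theorem 2, we take $m=(\kappa+o(1))\,n/(\alpha\lambda)$ for a fixed $\kappa>0$. A site of $G$ is then covered on average by $\Delta=mk/n=(\kappa+o(1))\sigma^2$ crops.

- We call the mask *admissible* in either of two cases:
  - **(A)** $G$ is a product of a fixed number $b$ of cyclic groups, $S$ is a product of intervals of length at least two, and $k\gg\lambda^2$.
  - **(B)** For a fixed $\gamma>0$, no coset of a proper subgroup contains more than $(1-\gamma)k$ points of $S$, and $k\gg\lambda^{10}$.

- Define
$$J(w)=\frac{w-\log(1+w)}2,\qquad f(w)=\frac{J(w)}w=\frac12\int_0^1\frac{sw}{1+sw}\,ds.$$
The function $J$ is convex, and $f$ is Lipschitz and increases from $0$ to $1/2$. Let $\kappa_\alpha$ be the solution of $\alpha f(\kappa)=1$, that is,
$$\frac{\log(1+\kappa_\alpha)}{\kappa_\alpha}=1-\frac2\alpha .$$

- We let $(x',\ell')$ be a fresh draw from the posterior given $y$, and call $d_i=\ell_i-\ell_i'$ the *offset* of crop $i$. The triples $(x,\ell,y)$ and $(x',\ell',y)$ have the same law, so anything that holds w.h.p. for one holds w.h.p. for the other.

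## III. Main Results

The central step is the following lemma, which says that a posterior sample assembles the crops correctly up to one global translation.

**Lemma 1.** *If the mask is admissible and $\kappa>\kappa_\alpha$, then w.h.p. there is a $d^*\in G$ such that $d_i=d^*$ for all but $o(m)$ crops.*

Together with a matching converse, this determines the risk.

**Theorem 1.** *For every admissible mask,*
$$\mathrm{MSE}(m)\to\begin{cases}1,&\kappa<\kappa_\alpha,\\ 1/(1+\kappa),&\kappa>\kappa_\alpha.\end{cases}$$
*Consequently, for every fixed $\epsilon\in(0,1)$,*
$$m^*(\epsilon)=(1+o(1))\max\Big\{\kappa_\alpha,\ \frac1\epsilon-1\Big\}\frac{n}{\alpha\log n}.$$
*In particular, (1) holds.*

Thus the lower bound of [1] is attained for every $\epsilon\le1/(1+\kappa_\alpha)$. The jump at $\kappa_\alpha$ resembles the all-or-nothing transition of [13]. The next result shows that the exponent in case (A) cannot be lowered.

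**Theorem 2.** *Let $G=\mathbb Z_n$ and let $S$ be an interval of length $k=n^{o(1)}$. For any noise level and every fixed $\epsilon\in(0,1)$,*
$$m^*(\epsilon)\ge(1-o(1))\frac{n\log n}{k}.$$
*Hence, if $\log n\ll k\ll\log^2n$, the inner limit in (1) is infinite for every $\alpha$ and $\epsilon$.*

**Remark 1.** When $n$ is prime, every mask with $k\gg\log^{10}n$ is admissible. In general, some condition on cosets is needed. If $S$ lies in a coset of a proper subgroup, then translating the signal within one coset alone leaves the law of the data unchanged (see also [6]).

**Remark 2.** The results are information-theoretic. Our estimator samples from the posterior, and we do not claim that this can be done efficiently.

## IV. Proofs of Main Results

### A. General Auxiliary Results

**Lemma 2** (Hanson–Wright inequality [18]). *Let $\zeta$ be a centered Gaussian vector whose covariance has norm $O(1)$, and let $Q=\zeta^TM\zeta$. For $u>0$, with probability at least $1-2e^{-u}$,*
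$$|Q-\mathbb EQ|\le C\big(\|M\|_F\sqrt u+\|M\|u\big).$$

**Lemma 3** (Bernstein inequality [19]). *Let $X_i$ be independent positive semidefinite $N\times N$ matrices with $\|X_i\|\le a$ and $\|\sum_i\mathbb EX_i\|\le2$. For $0<s\le1$,*
$$\mathbb P\Big(\big\|\textstyle\sum_i(X_i-\mathbb EX_i)\big\|\ge s\Big)\le2Ne^{-cs^2/a}.$$

We organize union bounds as follows. A *cost function* on a finite family is a map $u$ into $[0,\infty]$ with $\sum e^{-u}\le1/n$. If a statement about each member fails with probability at most $2e^{-u}$, then w.h.p. it holds for all members. Suppose that each member is extended by a subset $R$ of a finite set $\Omega$. For any $\theta\in(0,1]$, adding
$$|R|\log(1/\theta)+\theta|\Omega|\tag{2}$$
to its cost gives a cost function on the extended family, since $\sum_R\theta^{|R|}\le e^{\theta|\Omega|}$.

**Lemma 4.** *Let $\tilde x$ be a conditionally independent copy of $x$ given some information that determines $y$. If $\mathbb P(\max_d\langle T_dx,\tilde x\rangle\ge\rho n)\to0$ for every $\rho>0$, then $\mathrm{MSE}(m)\to1$.*

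*Proof.* The zero estimator has risk one. For any estimator $\hat x$ with unit direction $e$, we have $\|T_dx-\hat x\|^2\ge\|x\|^2-\langle T_dx,e\rangle_+^2$. It therefore suffices to exclude $\mathbb P(\max_d\langle T_dx,e\rangle\ge\rho\sqrt n)\ge\rho$ along a subsequence.

If this held, draw $r>2/\rho^2$ conditionally independent copies of $x$. By Jensen's inequality, with probability at least $\rho^r$ each has such a translate. The sum of these translates then has squared norm at least $r^2\rho^2n$. By hypothesis, w.h.p. this squared norm is at most $2rn+o(n)$, a contradiction. ∎

### B. Proof of Lemma 1

Fix a small constant $\eta\in(0,1/10]$, and set
$$q=\lceil\eta^{-1/2}\rceil,\qquad \xi=\max\{\sqrt{\lambda/\Delta},\ \lambda^{-5}\}.$$
Then $\xi=o(1)$ in case (A), and $\xi=o(\lambda^{-4})$ in case (B). We first pass to a robust core of the mask. The proof is in Appendix A.

**Lemma 5.** *There are a set $S_0\subseteq S$ of size $k_0\ge(1-\eta)k$ and a positive integer $\tau$ such that $\Gamma=S_0-S_0$ generates $G$, and*
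$$\Gamma\subseteq\tau(S_1-S_1)\quad\text{whenever }S_1\subseteq S_0\text{ and }|S_0\setminus S_1|\le k_0/\tau .$$
*In case (A), $\tau=O(1)$ and $|j\Gamma|\le(2j)^bk$. In case (B), $\tau=O(\lambda)$.*

After translating the mask, we may assume that $0\in S_0$. Let $\Delta_0=mk_0/n$ and $\nu_t=\mathbf 1_{t+S_0}/k_0$, and define the overlap weights
$$\omega(g)=\frac{|S_0\cap(S_0+g)|}{k_0\Delta_0},\qquad\bar\omega(g)=\frac{|S\cap(S+g)|}{k\Delta}.$$
The weight $\omega$ is symmetric, is supported on $\Gamma$, and is at most $2/\Delta$.

A *region* is a set $W=v+j\Gamma$ with $v\in G$ and $j\ge1$. There are at most $n^2$ regions, and $G$ is one of them. We write $N_W=m|W|/n$, so that $N_W\ge\Delta/2$.

**Definition 1.** A vector $t\in G^m$ is *regular* if the following hold.

1. Every site lies in $(1\pm C\xi)\Delta$ of the sets $t_i+S$, and in $(1\pm C\xi)\Delta_0$ of the sets $t_i+S_0$. Among the indices $i$ in any one residue class modulo $q$, it lies in at most $2\Delta/q$ of the sets $t_i+S$.
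2. Every region $W$ contains $(1\pm C\xi)N_W$ of the $t_i$, and
$$\Big\|\frac nm\sum_{i:\,t_i\in W}\nu_{t_i}\nu_{t_i}^T-\sum_{s\in W}\nu_s\nu_s^T\Big\|\le C\xi .$$

By Lemma 3 and a union bound, $\ell$ and $\ell'$ are regular w.h.p. For the matrix bound, each summand has norm at most $2/\Delta$, and $\sum_{s\in G}\nu_s\nu_s^T$ is doubly stochastic.

For regular $t$ and any $s\in G$, both $\sum_j\omega(s-t_j)$ and $\sum_j\bar\omega(s-t_j)$ equal $1+O(\xi)$. Since $\bar\omega\ge(k_0/k)^2\omega$, it follows that for every $I\subseteq[m]$,
$$(1-\eta)^2\sum_{j\in I}\omega(s-t_j)\le\sum_{j\in I}\bar\omega(s-t_j)\le\sum_{j\in I}\omega(s-t_j)+3\eta.\tag{3}$$

**Likelihoods.** A *placement* $I$ is a set of pairs $(i,t)\in[m]\times G$ with distinct indices $i$. Define
$$h_I(v)=\frac1{\sigma^2}\sum_{(i,t)\in I:\ v\in t+S}y_i(v-t),\qquad w_I(v)=\frac{\#\{(i,t)\in I:v\in t+S\}}{\sigma^2}.$$
Then $\sum_vw_I(v)=\alpha\lambda|I|$. Given a signal $\tilde x$, the likelihood ratio of the placed crops against pure noise is $\Lambda_I(\tilde x)=\exp(\langle h_I,\tilde x\rangle-\frac12\sum_vw_I(v)\tilde x(v)^2)$. Completing the square gives
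$$\Lambda_I(\tilde x)\,\mathcal N(0,\mathrm{Id})(d\tilde x)=e^{\Phi(I)}\,\mathcal N(\mu_I,\Sigma_I)(d\tilde x),\tag{4}$$
where $\Sigma_I=\mathrm{diag}(1+w_I)^{-1}$, $\mu_I=\Sigma_Ih_I$, and
$$\Phi(I)=\frac12\sum_v\Big[\frac{h_I(v)^2}{1+w_I(v)}-\log(1+w_I(v))\Big].$$

The signal part of $h_I$ is $\beta_I=B_Ix$, where
$$B_I(v,v')=\sigma^{-2}\,\#\{(i,t)\in I:\ v\in t+S,\ v'=v+\ell_i-t\}.$$
The noise part has independent coordinates of variance $w_I(v)$. Averaging over the noise of the crops in $I$ therefore gives
$$\mathbb E_z\Lambda_I(\tilde x)=e^{\langle\beta_I,\tilde x\rangle}.\tag{5}$$
Unless stated otherwise, a set of indices is identified with its placement at $\ell'$.

**Disagreement.** For a region $W$, let
$$A_W=\{i:\ell_i'\in W\},\qquad e_i=\sum_j\omega(\ell_i'-\ell_j')\mathbf 1\{d_j\ne d_i\},\qquad\mathcal E(W)=\sum_{i\in A_W}e_i.$$
Crops with equal offsets have the same relative position under $\ell$ and $\ell'$. So when both vectors are regular,
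$$\sum_j\omega(\ell_i-\ell_j)\mathbf 1\{d_j\neq d_i\}=e_i+O(\xi).\tag{6}$$

**Overview of the proof.** In each region we separate *coherent* crops, whose offset is shared by many of their neighbors, from *scattered* ones. The coherent offsets have a short description. This rules out much overlap between different coherent offsets, since $\ell'$ predicts a correlation there and $\ell$ does not. A scattered crop in the interior must fit its position better than the best of $n$ unrelated candidates would, which is impossible when $\alpha f(\kappa)>1$. These facts bound the disagreement inside a region by the disagreement near its boundary. Iterating makes it small everywhere, and Lemma 5 then forces a single offset.

We use three propositions, which are proved afterwards and hold for every $\kappa>0$.

**Proposition 1.** *There are two cost functions on pairs $(W,\hat P)$, with $W$ a region and $\hat P\subseteq[m]\times G$, one determined by $\ell$ alone and the other by $\ell'$ alone, with the following property. If $\ell$ and $\ell'$ are regular, they determine for each $W$ a set $P=P_W\subseteq A_W$ such that*
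$$\sum_{j\in A_W}\omega(\ell_i'-\ell_j')\mathbf 1\{d_j=d_i\}\le2\eta\qquad\text{for all }i\in A_W\setminus P,\tag{7}$$
*and both costs of $(W,\hat P)$, for $\hat P=\{(i,d_i):i\in P\}$, are at most*
$$L_W=C_\eta\big(\xi\lambda N_W+\mathcal E(W)\log\lambda\big).$$

**Proposition 2.** *W.h.p., every region $W$ satisfies*
$$\sum_{i,j\in P_W}\omega(\ell_i'-\ell_j')\mathbf 1\{d_i\ne d_j\}\le CL_W/\lambda .$$

**Proposition 3.** *W.h.p., for every region $W$ and every $D\subseteq A_W\setminus P$, where $P=P_W$,*
$$\|\beta_D\|^2+|\langle\beta_D,\mu_P\rangle|\le C\sqrt\eta\,\lambda|D|+CL_W,\tag{8}$$
$$\sum_vw_D(v)f(w_{P\cup D}(v))\le(1+C\sqrt\eta)\lambda|D|+C_\eta L_W.\tag{9}$$

*Proof of Lemma 1.* We work on the event that $\ell$ and $\ell'$ are regular and that the conclusions of Propositions 2 and 3 hold.

**A contraction inequality:** Write $\alpha f(\kappa)=1+3\delta$ with $\delta>0$. For a region $U$, put $W=U+3\Gamma$ and $P=P_W$, and let
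$$D=A_{U+2\Gamma}\setminus P,\qquad D_1=A_{U+\Gamma}\setminus P.$$
If $i\in D$, every $j$ with $\omega(\ell_i'-\ell_j')>0$ lies in $A_W$. Then (7) gives $e_i\ge1/2$, and hence
$$|D\setminus D_1|\le2\big(\mathcal E(W)-\mathcal E(U)\big).\tag{10}$$

If $i\in D_1$, every such $j$ lies in $P\cup D$. By (3), the average of $w_{P\cup D}$ over $\ell_i'+S$ is
$$\frac{\Delta}{\sigma^2}\sum_{j\in P\cup D}\bar\omega(\ell_i'-\ell_j')\ge(1-3\eta)\kappa.$$
Also $w_{P\cup D}\le\kappa+o(1)$ everywhere. Since $f$ is Lipschitz, each crop of $D_1$ contributes at least $\alpha\lambda(f(\kappa)-C\eta)$ to the left side of (9). The other crops of $D$ contribute nonnegative amounts.

We now fix $\eta$ small enough in terms of $\alpha$ and $\kappa$, and absorb $C_\eta$ into $C$. We obtain $(1+2\delta)|D_1|\le(1+\delta)|D|+CL_W/\lambda$. With (10), this yields
$$|D_1|\le C\big(\mathcal E(W)-\mathcal E(U)\big)+CL_W/\lambda .$$

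Every pair counted in $\mathcal E(U)$ either lies in $P$ or has a member in $D_1$. By Proposition 2, $\mathcal E(U)\le4|D_1|+CL_W/\lambda$. Moreover, $L_W/\lambda\le C\xi N_W+o(1)\mathcal E(W)$. Moving the terms in $\mathcal E(U)$ to the left gives a constant $\theta_0<1$ such that
$$\mathcal E(U)\le\theta_0\,\mathcal E(U+3\Gamma)+C\xi N_{U+3\Gamma}\qquad\text{for every region }U.\tag{11}$$
In particular, $\mathcal E(G)\le C\xi m$.

**Choosing a scale:** Fix $c_0>0$ with $\theta_0e^{3c_0}<1$. Let $j_0\ge1$ maximize $|j\Gamma|e^{-c_0j/\tau}$, and put $H=j_0\Gamma$. Then
$$|H+j\Gamma|\le e^{c_0j/\tau}|H|\quad(j\ge1),\qquad e^{c_0(j_0-1)/\tau}\le|H|/|\Gamma|.$$
The second inequality gives $j_0=O(1)$ in case (A) and $j_0=O(\lambda^2)$ in case (B). In both cases,
$$j_0\tau^2\xi\to0.\tag{12}$$
Iterating (11) and using the first inequality gives
$$\mathcal E(U)\le C\xi N_H\qquad\text{for all }U=v+H+\tau\Gamma,\ v\in G.\tag{13}$$

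**From crops to sites:** Let $\varphi(v)$ be a most frequent offset among the crops with $v\in\ell_i'+S_0$. If such a crop has $d_i\neq\varphi(v)$, at least half of these crops have an offset other than $d_i$. Thus, for independent uniform $u,u'\in S_0$,
$$\mathbb P_u\big(\varphi(\ell_i'+u)\ne d_i\big)\le3e_i.\tag{14}$$
Define
$$\psi(t)=\mathbb P_{u,u'}\big(\varphi(t+u)\ne\varphi(t+u')\big)=1-\sum_d\langle\nu_t,\mathbf 1_{\{\varphi=d\}}\rangle^2 .$$
By (14), $\psi(\ell_i')\le6e_i$. Take $U$ as in (13), and apply part 2 of Definition 1 to the indicators of the sets $\{\varphi=d\}\cap(U+S_0)$. Their squared norms sum to $|U+S_0|\le C|H|$, so
$$\sum_{t\in U}\psi(t)\le\frac{6n}m\mathcal E(U)+C\xi|H|\le C\xi|H|.\tag{15}$$

**From typical directions to all directions:** Fix $v$ and $U=v+H+\tau\Gamma$. The function
$$\mathrm{dist}(u,u')=\frac{\#\{t\in U:\varphi(t+u)\ne\varphi(t+u')\}}{|H|}$$
is a pseudometric on $S_0$ whose average is at most $C\xi$, by (15). Choose a point with average distance at most $C\xi$ and apply Markov's inequality. This gives a set $S_1$ of diameter at most $C\tau\xi$ with $|S_0\setminus S_1|\le k_0/\tau$.

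By Lemma 5, any $g\in\Gamma$ is a sum of $\tau$ steps $u-u'$ with $u,u'\in S_1$. Follow these steps from a point $s\in v+H$. Each step goes from $t+u'$ to $t+u$, where $t\in U$ is a fixed translate of $s$. Each step therefore changes $\varphi$ for at most $C\tau\xi|H|$ starting points. As $v$ was arbitrary,
$$\chi(g):=\max_v\frac{\#\{s\in v+H:\varphi(s)\ne\varphi(s+g)\}}{|H|}\le C\tau^2\xi\qquad(g\in\Gamma).$$
The function $\chi$ is subadditive on $G$. By (12), it is at most some $\delta_n=o(1)$ on $H-H=2j_0\Gamma$.

**Combining the regions:** Let $s,s'$ be independent and uniform on $H$. Resampling $s$ and then $s'$ changes $\varphi(v+s+s')$ with probability at most $2\delta_n$. Hence this variable takes some value $d(v)$ with probability at least $1-2\delta_n$.

For $g\in\Gamma$, replacing $v$ by $v+g$ changes the variable with probability at most $\delta_n$. So $d(v+g)=d(v)$ once $5\delta_n<1$. Since $\Gamma$ generates $G$, $d(v)$ is a constant $d^*$. Averaging over $v$ shows that $\varphi=d^*$ outside a set of at most $2\delta_nn$ sites.

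Finally, if $d_i\ne d^*$, then at every site of $\ell_i'+S_0$ the value of $\varphi$ differs from $d_i$ or from $d^*$. By (14) and regularity,
$$\#\{i:d_i\ne d^*\}\le3\mathcal E(G)+4\delta_nm=o(m).\qquad∎$$

It remains to prove the three propositions.

*Proof of Proposition 1.* Let $p=C_\eta\lambda/\Delta$, so that $p\le C_\eta\xi^2=o(1)$. A *sketch* for $W$ is a list of at most $4pN_W$ pairs $(t_j,g_j)\in G^2$. It defines
$$\hat a(t,d)=\frac1p\sum_j\omega(t-t_j)\mathbf 1\{g_j=d\},\qquad\Theta=\{(t,d)\in W\times G:\hat a(t,d)\ge\eta\},$$
and then
$$\Pi=\{(i,d):(\ell_i-d,d)\in\Theta\},\qquad\Pi'=\{(i,d):(\ell_i',d)\in\Theta\}.$$

For the first cost function, describe $(W,\hat P)$ by $W$, a sketch, and a set $R\subseteq\Pi$ with $\hat P=\Pi\setminus R$. Charge $3\lambda$ for the region, $12pN_W\lambda$ for the sketch, and (2) with $\theta=\xi$ for $R$. The cost of a pair is that of its cheapest description, or infinity if it has none. The second cost function uses $\Pi'$ in place of $\Pi$.

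Now suppose that $\ell$ and $\ell'$ are regular, and let
$$a(t,d)=\sum_{j\in A_W}\omega(t-\ell_j')\mathbf 1\{d_j=d\}\le2.$$
Keep each pair $(\ell_j',d_j)$, $j\in A_W$, independently with probability $p$. By Lemma 3 and Markov's inequality, with positive probability the result is a sketch with $|\hat a-a|\le\eta/2$ everywhere. Fix such a sketch and set $P=\{i:(\ell_i',d_i)\in\Theta\}$. Then (7) holds.

Both $\Pi$ and $\Pi'$ contain $\hat P$, and their other elements $(i,d)$ have $d\ne d_i$. For $(i,d)\in\Pi\setminus\hat P$,
$$\frac\eta2\le a(\ell_i-d,d)=\sum_{j\in A_W}\omega(\ell_i-\ell_j)\mathbf 1\{d_j=d\}.$$
Summing over these pairs and using (6) gives
$$|\Pi\setminus\hat P|\le\frac2\eta\big(\mathcal E(W)+C\xi N_W\big).$$
The same argument with $a(\ell_i',d)$ bounds $|\Pi'\setminus\hat P|$. Since $|P|\le2N_W$, $\log(1/\xi)\le5\log\lambda$ and $\xi^2N_W\ge\lambda/2$, both costs are at most $L_W$. ∎

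In the next two proofs, we condition on $\ell$ or on $\ell'$ and apply a tail bound to every fixed member of a family, with $u$ equal to its cost. We then evaluate the bound at the member that actually occurs. Means and norms always refer to a fixed member.

*Proof of Proposition 2.* Let $E$ be the sum to be bounded, and consider
$$Q=\sigma^{-4}\sum_{\substack{i,j\in P\\ d_i\ne d_j}}\ \sum_{\substack{u,u'\in S_0\\ \ell_i'+u=\ell_j'+u'}}y_i(u)y_j(u').$$
This is a quadratic form in $y/\sigma$. Its matrix $M$ is determined by $\hat P$ together with either $\ell$ or $\ell'$. Its row sums are $O(1)$, so $\|M\|\le C$. Also,
$$V:=\|M\|_F^2=\sigma^{-4}k_0\Delta_0E\ge c\lambda E.$$

Given either regular position vector, $y/\sigma$ is a centered Gaussian vector whose covariance has norm $O(1)$. Under $\ell'$, each product in $Q$ involves two observations of the same site, so the mean of $Q$ is $V$. Under $\ell$, the two sites differ by $d_i-d_j\neq0$, so the mean is zero. Applying Lemma 2 under both gives $V\le C(\sqrt{VL_W}+L_W)$. Hence $V\le CL_W$. ∎

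*Proof of Proposition 3.*

**Proof of (8):** Split $D$ into sets $D^{(1)},\dots,D^{(q)}$ by index modulo $q$, and write $B_r=B_{D^{(r)}}$. The row sums of $B_r$ are at most $C/q$ by regularity of $\ell'$, and so are its column sums by regularity of $\ell$. The Schur test gives $\|B_r\|\le C/q$. Similarly, $\mu_P$ is a linear function of the standard Gaussian vector $(x,z)$, with operator norm at most $C$.

By (3) and (7),
$$\langle B_r,B_{A_W}\rangle_F=\frac{k\Delta}{\sigma^4}\sum_{i\in D^{(r)}}\sum_{j\in A_W}\bar\omega(\ell_i'-\ell_j')\mathbf 1\{d_i=d_j\}\le C\eta\lambda|D^{(r)}|.$$
All entries are nonnegative, so this also bounds $\|B_r\|_F^2$ and $\langle B_r,\Sigma_PB_P\rangle_F$.

Given $\ell$, consider the quadratic forms $Q_r^\pm=\langle B_rx,\ qB_rx\pm\mu_P\rangle$ in $(x,z)$. Their means are at most $Cq\eta\lambda|D^{(r)}|$, their squared Frobenius norms are at most $C\eta\lambda|D^{(r)}|$, and their operator norms are at most $C/q$.

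Use (2) with $\Omega=[m]\times G$ and $\theta=1/(mn)$. The cost of $(W,\hat P,D^{(r)})$ is then at most $u_r=2L_W+2\lambda|D^{(r)}|$. Lemma 2 and the AM–GM inequality give
$$Q_r^\pm\le Cq\eta\lambda|D^{(r)}|+Cu_r/q.$$
Since $\|\beta_D\|^2\pm\langle\beta_D,\mu_P\rangle\le\sum_rQ_r^\pm$ and $q=\lceil\eta^{-1/2}\rceil$, we obtain (8).

**An upper bound under $\ell$:** Let $\Psi=\Phi(P\cup D)-\Phi(P)$. By (4), $e^\Psi=\int\Lambda_D\,d\mathcal N(\mu_P,\Sigma_P)$. For fixed placements, average over the noise of the crops in $D$. By (5), the result is at most $\exp(\langle\beta_D,\mu_P\rangle+\|\beta_D\|^2/2)$.

Use (2) with $\Omega=[m]\times W$ and $\theta=\xi/n$. The cost of $(W,\hat P,D)$ is then at most $2L_W+(1+o(1))\lambda|D|$. Markov's inequality and (8) show that w.h.p., simultaneously for all $W$ and $D$,
$$\Psi\le(1+C\sqrt\eta)\lambda|D|+CL_W.\tag{16}$$

**A lower bound under $\ell'$:** Given $\ell'$, for fixed disjoint index sets we can write, coordinatewise,
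$$h_P=w_Px'+\sqrt{w_P}\,g_1,\qquad h_D=w_Dx'+\sqrt{w_D}\,g_2,$$
where $x',g_1,g_2$ are independent standard Gaussian vectors. By convexity of $J$ and $J(0)=0$,
$$\mathbb E\Psi=\sum_v\big[J(w_{P\cup D}(v))-J(w_P(v))\big]\ge\sum_vw_D(v)f(w_{P\cup D}(v)).$$
At each site, the random part of $\Psi$ is
$$\frac{2h_Ph_D+h_D^2}{2(1+w_{P\cup D})}-\frac{w_Dh_P^2}{2(1+w_P)(1+w_{P\cup D})}.$$
This is a quadratic form in three standard normal variables with coefficients $O(\sqrt{w_D(v)})$. The whole form therefore has squared Frobenius norm at most $C\lambda|D|$ and operator norm at most $C$.

Use (2) with $\Omega=A_W$ and $\theta=\xi$. The cost of $(W,\hat P,D)$ is now at most $2L_W+5|D|\log\lambda$. By Lemma 2, w.h.p., simultaneously for all $W$ and $D$,
$$\Psi\ge\sum_vw_D(v)f(w_{P\cup D}(v))-\sqrt\eta\,\lambda|D|-C_\eta L_W.$$
Combining this with (16) proves (9). ∎

### C. Proof of Theorem 1

Apply Lemma 2 with $u=2m=o(n)$ to all $2^m$ sets $I$ of crops placed at their true positions. The relevant forms have squared Frobenius norm $O(n)$ and operator norm $O(1)$. Hence w.h.p., uniformly in $I$,
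$$\|h_I\|^2\le C\lambda|I|+o(n),\qquad\Phi(I)\le\sum_vJ(w_I(v))+o(n)\le\alpha f(\kappa)\lambda|I|+o(n).\tag{17}$$
The same bounds hold for crops placed at $\ell'$. For $t\in G^m$, we write $h_t$, $w_t$ and $\Lambda_t$ for the quantities obtained by placing all crops at $t$.

**Above the threshold:** Take $\hat x=h_{\ell'}/(1+\kappa)$. By Lemma 1, $h_{\ell'}$ and $T_{d^*}h_\ell$ differ only in the contributions of $o(m)$ crops. By (17), these contributions have norm $o(\sqrt n)$.

We also have $h_\ell=w_\ell x+\sqrt{w_\ell}\,g$, with $g$ an independent standard Gaussian vector and $w_\ell=\kappa+o(1)$ uniformly. Thus, in probability,
$$\frac{\|T_{d^*}x-\hat x\|^2}n\to\frac1{1+\kappa},\qquad\frac{\|\hat x\|^2}n\to\frac{\kappa}{1+\kappa}.$$
Replacing $\hat x$ by zero when $\|\hat x\|^2>n$ makes the loss uniformly integrable. Randomization cannot improve on the Bayes risk, so $\mathrm{MSE}(m)\le1/(1+\kappa)+o(1)$.

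For the reverse inequality, reveal $\ell$. Then $x$ is conditionally Gaussian with covariance $\mathrm{diag}(1+w_\ell)^{-1}$. Gaussian concentration and a union bound over $d$ show that every estimator has loss at least $1/(1+\kappa)-o(1)$ w.h.p.

**Below the threshold:** Write $\alpha f(\kappa)=1-\delta$ with $\delta>0$. Fix $\rho\in(0,1)$ and a small $\epsilon_1>0$. By Lemma 4, it suffices to show that w.h.p. $x'$ avoids the set
$$\mathcal O=\{\tilde x:\max_d\langle T_dx,\tilde x\rangle\ge\rho n\}.$$
We may restrict to the event that $\ell$ is regular and $\|x\|^2\le2n$.

For a regular $t\in G^m$, let $P$ be the set given by Proposition 1 for $W=G$, with $t$ in place of $\ell'$. Let $D=[m]\setminus P$, and place both sets at $t$. Call $t$ *good* if it is regular and
$$\Phi(P)\le(1-\delta)\lambda|P|+\epsilon_1n,\qquad\|h_P\|^2\le C\lambda|P|+\epsilon_1n,\qquad\|\beta_D\|^2+|\langle\beta_D,\mu_P\rangle|\le\epsilon_1n.$$
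These conditions do not involve the noise of the crops in $D$. Since $\mathcal E(G)\le2m$, we have $L_G=o(n)$ uniformly. By (17) and (8), $\ell'$ is good w.h.p. if $\eta$ is small enough in terms of $\epsilon_1$.

The posterior of $(x',\ell')$ is $Z^{-1}n^{-m}\Lambda_t(\tilde x)\,\mathcal N(0,\mathrm{Id})(d\tilde x)$. Here $Z$ is the likelihood ratio of the law of $y$ against pure noise, so $\mathbb P(Z<1/n)\le1/n$. By (4),
$$\mathbb P(x'\in\mathcal O)\le o(1)+n\,\mathbb E\sum_{t\text{ good}}n^{-m}e^{\Phi(P)}\int_{\mathcal O}\Lambda_D\,d\mathcal N(\mu_P,\Sigma_P).$$
In each term, average over the noise of the crops in $D$. By (5), the integral becomes at most $e^{\epsilon_1n}p_t$, where
$$p_t=\mathcal N(\mu_P+\Sigma_P\beta_D,\Sigma_P)(\mathcal O).$$
Given $\ell$, there are $e^{o(n)}$ possible sets $\hat P$, since each has cost $o(n)$. Each arises from at most $n^{m-|P|}$ vectors $t$. Therefore
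$$\mathbb P(x'\in\mathcal O)\le o(1)+e^{2\epsilon_1n+o(n)}\,\mathbb E\max_{t\text{ good}}e^{-\delta\lambda|P|}p_t .$$

Let $c_1$ be a small constant. If $\lambda|P|\ge c_1\rho^2n$, the term in the maximum is at most $e^{-\delta c_1\rho^2n}$. Otherwise, when $c_1$ and $\epsilon_1/\rho^2$ are small,
$$\|\mu_P+\Sigma_P\beta_D\|\le\|h_P\|+\|\beta_D\|\le\rho\sqrt n/4.$$
A Gaussian tail bound and a union bound over $d$ then give $p_t\le ne^{-\rho^2n/16}$. Taking $\epsilon_1$ small enough shows that $\mathbb P(x'\in\mathcal O)\to0$.

The formula for $m^*(\epsilon)$ follows because $\mathrm{MSE}(m)$ is nonincreasing in $m$. ∎

### D. Proof of Theorem 2

Fix $\delta>0$ and suppose that $m\le(1-\delta)n\lambda/k$. Call an edge of the cycle a *cut* if no crop contains both of its endpoints.

**There are many cuts:** A block of $k$ consecutive positions that contains no $\ell_i$ produces a cut. Each block is empty with probability $(1-k/n)^m\ge n^{-1+\delta-o(1)}$, and these events are negatively correlated for disjoint blocks. Divide the cycle into $\lfloor\lambda\rfloor$ nearly equal stretches. Each contains $n^{1-o(1)}$ disjoint blocks, so by Chebyshev's inequality w.h.p. every stretch contains an empty one. The cuts then divide the cycle into $N\to\infty$ arcs, each of length $o(n)$.

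**The arcs cannot be ordered:** Reveal the noise and the unordered collection of arcs. For each arc, reveal its signal values and the indices and relative positions of its crops. (If there are no cuts, reveal everything.) This information determines $y$.

Rearranging the arcs preserves the prior density, so all ways of laying them end to end around the cycle are conditionally equally likely. A conditionally independent copy of $x$ is thus $\tilde x=x\circ\pi$, where the permutation $\pi$ is a uniformly random rearrangement of the arcs. This permutation is independent of $x$.Let $F_d=\#\{v:\pi(v)=v+d\}$. By Lemma 2, w.h.p.
$$\langle T_dx,\tilde x\rangle\le F_d+C\sqrt{n\lambda}\qquad\text{for all }d.$$
Two distinct arcs keep their relative position with probability at most $1/(N-1)$. Indeed, given the cyclic order of all arcs but the second, its $N-1$ possible insertion points give distinct relative positions. Hence w.h.p.
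$$\mathbb E\Big[\sum_dF_d^2\ \Big|\ \ell\Big]\le n\cdot o(n)+\frac{n^2}{N-1}=o(n^2).$$
It follows that $\max_dF_d/n\to0$ in probability, and Lemma 4 gives $\mathrm{MSE}(m)\to1$. ∎

## V. Conclusion and Future Work

We have shown that the conjecture of [1] fails for short contiguous crops, and have found the exact asymptotic sample complexity for all admissible masks. Above an explicit threshold, the unknown positions cost nothing to leading order.

Our results do not cover intervals of length exactly of order $\log^2n$, or general masks with sizes between $\log^2n$ and $\log^{10}n$. We do not expect the exponent ten to be optimal. It would also be interesting to know how many crops a polynomial-time learner needs.

## Appendix A: Proof of Lemma 5

In case (A), take $S_0=S$ and $\tau=2^{b+2}$. The set $\Gamma$ contains the standard generators, and $|j\Gamma|\le(2j)^bk$. Suppose that each coordinate of $g$ is at most half the corresponding side length in absolute value. Then $|S\cap(S+g)|\ge2^{-b}k>2k/\tau$, so $g\in S_1-S_1$. Every element of $\Gamma$ is a sum of two such $g$.

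In case (B), let $R=\lfloor\log_2n\rfloor+1$ and $\tau=\lceil R/\min\{\eta,\gamma/2\}\rceil$. Start from $S^{(0)}=S$. Whenever $S^{(r)}$ violates the required inclusion, there are a subset $S^{(r+1)}$ omitting at most $k/\tau$ of its points and an element
$$g_r\in(S^{(r)}-S^{(r)})\setminus\tau(S^{(r+1)}-S^{(r+1)}).$$
Suppose that this happens $R$ times. Since $2^R>n$, two subset sums of $g_0,\dots,g_{R-1}$ coincide. Some $g_r$ is then a signed sum of fewer than $R$ later elements. These lie in $S^{(r+1)}-S^{(r+1)}$, which is symmetric and contains zero. This contradicts the choice of $g_r$.

The process therefore stops after removing at most $\min\{\eta,\gamma/2\}k$ points. The remaining set $S_0$ has more than $(1-\gamma)k$ points, so it lies in no coset of a proper subgroup. Hence $S_0-S_0$ generates $G$. ∎
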